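# The Price of Decoupling in Uncertainty Quantification for Hawkes Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-asymptotic confidence sets for a Hawkes network can be built one node at a time, from a martingale inequality that holds whatever the other nodes do. For a fixed network, such sets reach the width predicted by the Fisher information as the observation time $T$ grows. We determine how narrow any set with this guarantee can be when a node has a growing number $D$ of inputs. On star networks with exponential decay rate $\beta$, the minimax width is the Fisher width with $T$ replaced by $T-T_*$, where $T_*=D\ln D/(2\beta)$. If $T=\tau T_*$ with $\tau<1$, it exceeds the Fisher width by the factor $D^{(1-\tau)/2+o(1)}$. The lower bound uses feedback that hides a change in one edge, and an explicit polyhedron attains it. The loss disappears when feedback is excluded by assumption.

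## 1 Introduction

Hawkes networks are a standard model for events that trigger one another, such as neuronal spikes and posts in a social network. Their edges encode Granger causality [2], so a confidence interval for an edge weight supports a causal claim. The number of recorded nodes is often large, and one wants to know how long a recording such an interval requires.

Wang, Xie, Cuozzo, Mak and Xie [1] construct a non-asymptotic confidence set of level $1-\varepsilon$ for the $D$ weights entering one node. Their Proposition 1 gives its width in coordinate $j$, for fixed $D$ and $T\to\infty$, as

$$2\sqrt{2\ln(2D/\varepsilon)\,\sigma_j^{*2}/T},\tag{1}$$

where $\sigma_j^{*2}$ is a diagonal entry of the inverse Fisher information. Their coverage proof uses only the intensity of the receiving node. It therefore survives any misspecification of the other nodes, including arbitrary feedback. We call a confidence set with this guarantee *decoupled*.

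In this paper, we ask how far decoupled sets can be improved when $D$ is large. We find that on star networks the optimal width is

$$2\sqrt{\frac{2\ln(2D/\varepsilon)\,\sigma_j^{*2}}{T-T_*}}\,(1+o(1)),\qquad T_*=\frac{D\ln D}{2\beta}.$$

Decoupling thus costs exactly $T_*$ units of observation time, to first order. This cost is set by the memory $1/\beta$, and it persists at arbitrarily high event rates.

**Contributions.** (1) We prove a lower bound for every decoupled set, whatever statistic or concentration inequality it uses. Before time $T_*$, the width (1) is unattainable by a power of $D$, even for one prespecified edge. (2) We construct a polyhedral set with exact finite-sample coverage. It matches the constant of the lower bound after $T_*$ and its exponent before $T_*$. (3) We show that (1) is attainable on both sides of $T_*$ if feedback is ruled out.

**Related Work.** Martingale bounds for multivariate point processes are developed in [3], and [4] computes intervals for discrete-time networks by linear programming. Estimating equations for Hawkes processes are studied in [6]. For sparse networks, [5] gives tests for individual weights and [7] gives the observation time needed to recover the graph. We assume no sparsity.

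The closest results concern regression with adaptively chosen covariates [8]. There, inference on one coefficient can cost a factor $\sqrt{d\log n}$ in dimension $d$ with $n$ samples [10, 11]. Those lower bounds measure width on a specially constructed design, with $n\gtrsim d^3$ in [10]. If only a few covariates are adaptive, [12] avoids the dimension factor once $n\gtrsim d^2\log^2 n$. An example in [13, Appendix C] shows that a fixed-design bound can fail under feedback that leaves the law of the Gram matrix unchanged. Our lower bound covers all procedures, measures width on networks with no feedback at all, and has a sharp constant.

Our rebalancing step is a continuous-time form of the $W$-decorrelation recursion [9, 10], and its rate is that of randomized Kaczmarz iteration [14]. The lower bound uses Gaussian martingale embeddings, as in [15], and enlargement of filtrations [16]. To our knowledge, the coupling built from these tools and the threshold $T_*$ are new.

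## 2 Background

Node $0$ receives input from nodes $1,\dots,D$. Let $N^j$ count the events of node $j$, and put

$$\eta_j(t)=\int_{(-\infty,t)}\beta e^{-\beta(t-s)}dN^j_s,\qquad \lambda_\alpha(t)=\mu_0+\alpha^\top\eta(t),\qquad \alpha\in[0,1]^D.$$

As in [1], the decay rate $\beta$ and the background rates $\mu=(\mu_0,\dots,\mu_D)$ are given. Before time $0$ the inputs are independent Poisson processes with rates $\mu_j$. The data consist of $\eta(0)$ and all events in $[0,T]$.

### 2.1 Decoupled confidence sets

A data-dependent set $\mathcal C$ is *decoupled at level $1-\varepsilon$* if $\mathbb Q(\alpha\in\mathcal C)\ge1-\varepsilon$ for every $\alpha$ and every law $\mathbb Q$ under which $N^0$ has intensity $\lambda_\alpha$ given the history of the data. The sets in Theorem 3.2 and Corollary 1 of [1] are decoupled for every choice of their directions $z_k$.

### 2.2 Star networks and Fisher information

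We measure width on the *star network* $\mathbb P_{\mu,\alpha}$. This is the Hawkes network whose only edges point into node $0$, so the inputs remain independent Poisson processes. Let $\Lambda=\mu_0+\sum_j\alpha_j\mu_j$ be the mean rate of node $0$, and define

$$\mathcal S_D=\{(\mu,\alpha):\ \mu_0,\dots,\mu_D\ge2\beta,\ \Lambda\ge2\beta\sqrt D\},\qquad \sigma_j^2=\frac{2\Lambda}{\beta\mu_j}.$$

Appendix A shows that $\sigma_j^*\le(1+o(1))\sigma_j$ on $\mathcal S_D$. Asymptotic equality holds whenever input $j$ carries a vanishing share of the total input rate. We compare a set with (1) through the ratio

$$\mathsf W(\mathcal C)=\max_{j\le D}\frac{\sup_{\alpha',\alpha''\in\mathcal C}|\alpha'_j-\alpha''_j|}{2\sqrt{2\ln(2D/\varepsilon)\,\sigma_j^2/T}}.$$

**Notation.** We choose the time unit so that $2\beta=1$, which gives $T_*=D\ln D$. Put $X_j=2(\eta_j-\mu_j)/\sqrt{\mu_j}$ and $dB_j=(dN^j-\mu_jdt)/\sqrt{\mu_j}$. Then

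$$dX=-\tfrac12X\,dt+dB,\qquad \lambda_\alpha=g_0+g^\top X,\qquad |g|^2\le g_0/4,\tag{2}$$

where $g_0=\mu_0+\sum_j\alpha_j\mu_j$ and $g_j=\alpha_j\sqrt{\mu_j}/2$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. "With high probability" (w.h.p.) refers to $D\to\infty$, uniformly over $\mathcal S_D$.

## 3 Main Results

Fix $\varepsilon\in(0,1/4)$ and $\tau>0$, and let $T=\tau T_*$. Let $\mathsf W_D^*$ be the infimum, over decoupled sets, of the largest median of $\mathsf W(\mathcal C)$ over $\mathcal S_D$.

**Theorem 3.1 (Optimal width).** *As $D\to\infty$,*

$$\mathsf W_D^*\to\sqrt{\frac{\tau}{\tau-1}}\quad\text{if }\tau>1,\qquad\qquad \mathsf W_D^*=D^{(1-\tau)/2+o(1)}\quad\text{if }\tau<1.$$

This follows from Theorems 3.2 and 3.3 below, which are proved in Appendix B.

### 3.1 Lower bound based on hidden feedback

**Theorem 3.2 (Lower bound).** *Let $\delta>0$ and let $D$ be large. There are rates $\mu$ such that, for every decoupled set $\mathcal C$, some $\alpha$ with $(\mu,\alpha)\in\mathcal S_D$ satisfies the following with $\mathbb P_{\mu,\alpha}$-probability at least $1-2\varepsilon-\delta$:*

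$$\mathsf W(\mathcal C)\ge\begin{cases}(1-\delta)\sqrt{\tau/(\tau-1)},&\tau>1,\\ D^{(1-\tau)/2-\delta},&\tau<1.\end{cases}$$

*For $\tau<1$, the bound holds for coordinate $j=1$ alone. Both bounds remain true if coverage is required only when every input intensity stays within a factor $1\pm\delta$ of $\mu_j$.*

The idea is to run two worlds on the same data. The first is a star network. In the second, the inputs react to node $0$. If $u_t$ is the difference of the two posterior means, the worlds predict the same output as long as $u_t\perp X(t)$.

Feedback can maintain this orthogonality while $X$ moves, but $|u_t|^2$ then grows like $e^{t/D}$. Up to logarithms, shifting one coordinate by a standard error gives $|u_0|^2\approx1/D$. The scheme can continue until every coordinate has moved by a standard error, that is, until $|u_t|^2\approx1$. This takes time $D\ln D$. The main difficulty is that the predictive variances of the two worlds must agree as well.

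### 3.2 Polyhedral confidence set with rebalanced weights

Weights that are optimal on average leave a random imbalance between each edge and all the others. We spend the last part of the recording removing it.

> **Algorithm 1: Rebalanced polyhedral confidence set**
>
> **Input:** level $1-\varepsilon$ and a small $\zeta>0$. Put $L=\ln((2D+2)/\varepsilon)$ and $n=\max\{\tau-1-6\zeta,\zeta\}T_*$. We define weights $w(t)=(w_0,\dots,w_D)^\top$ with imbalance $R(t)=\int_0^twX^\top ds-\binom{0}{I_D}$.
>
> 1. On $[0,1]$ set $w=0$. Put $\kappa=\sqrt{2Ln/\max\{N^0(0,1],1\}}$.
> 2. For the next $n$ time units set $w=(1,X^\top)^\top/n$.
> 3. Afterwards set $w=-\gamma RX/D$. Use $\gamma=\zeta^2$ for $\zeta T_*$ time units, and then $\gamma=1/\zeta$ until time $T$.
> 4. Let $h_j$ be $\kappa w_j$ clipped to $[-\frac12,\frac12]$.
>
> **Output:** all $\alpha\in[0,1]^D$ such that, for $j=0,\dots,D$ and both signs,
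> $$\int_0^T\ln(1\pm h_j)\,dN^0\mp\int_0^Th_j\lambda_\alpha\,dt\le L.\tag{3}$$

The constraints are linear in $\alpha$. Intervals for single edges therefore come from linear programs, with no approximation of the set.

**Theorem 3.3 (Upper bound).** *The output of Algorithm 1 is decoupled at level $1-\varepsilon$. For each $\delta>0$ and all sufficiently small $\zeta$, w.h.p.*

$$\mathsf W(\mathcal C)\le\begin{cases}(1+\delta)\sqrt{\tau/(\tau-1)},&\tau>1,\\ D^{(1-\tau)/2+\delta},&\tau<1.\end{cases}$$

### 3.3 Confidence sets without feedback

Dimension alone does not cause the loss in Theorem 3.1.

**Proposition 1.** *Suppose coverage is required only when $N^0$, given the entire input paths, is a Poisson process of intensity $\lambda_\alpha$. Then for every $\tau>0$ and $\delta>0$ there is a set of level $1-\varepsilon$ with $\mathsf W(\mathcal C)\le1+\delta$ w.h.p.*

## 4 Example and Scope

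The table evaluates the limits above. It is not a simulation.

| $T/T_*$ | $1/2$ | $1.1$ | $2$ | $10$ |
|---|---|---|---|---|
| Optimal decoupled ratio | $D^{1/4+o(1)}$ | $3.32$ | $1.41$ | $1.05$ |
| Attainable without feedback | $1$ | $1$ | $1$ | $1$ |

The results have three limitations. First, the feedback in Theorem 3.2 is not of linear Hawkes form, so a procedure that trusts the Hawkes model at every node is not covered. Second, the hard networks have high event rates, and the proof does not quantify how high. Third, although the coverage of Algorithm 1 is general, we analyze its width only on star networks with no self-excitation.

## Broader Impact

Node-wise guarantees are attractive in neuroscience, where a model may be trusted for one cell but not for the surrounding circuit. Our results show that recordings planned from the Fisher information alone can be too short to deliver such guarantees.

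## A Star networks: concentration and Fisher information

On $\mathcal S_D$, the $B_j$ are independent martingales with variance rate $1$ and jumps at most $1$. For deterministic $\phi$, Rosenthal's inequality gives

$$\Big\|\int\phi^\top dB\Big\|_{L^p}\le C_p(\|\phi\|_2+\|\phi\|_\infty).\tag{4}$$

By (2), (4) and Doob's inequality, the supremum of $|z^\top X|$ over a unit interval has $L^p$ norm at most $C_p$ for every unit vector $z$.

**Lemma A.1.** *Fix $\zeta>0$ and an interval $\mathcal I\subset[0,T]$ of length $n\ge\zeta T_*$. The following hold w.h.p.*

*(a) $\sup_{t\le T}\big||X|^2/D-1\big|\le D^{-1/4}$ and $\sup_{t\le T}|\lambda_\alpha/\Lambda-1|\le D^{-1/8}$.*

*(b) For all $j$, the averages of $X_j$ and $X_j^2-1$ over $\mathcal I$ are at most $D^{-1/4}$ in absolute value.*

*(c) Every row of $\frac1n\int_{\mathcal I}\binom1XX^\top dt-\binom0{I_D}$ has squared norm at most $11D/n$.*

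*Proof.* We have $dX_j^2=(1-X_j^2)dt+dM_j$, where the $M_j$ are independent martingales whose unit increments have bounded moments of every order. By Rosenthal's and Doob's inequalities, the supremum of $\big||X|^2-D\big|$ over a unit interval has $L^p$ norm at most $C_p\sqrt D$. Also $\lambda_\alpha/\Lambda-1=g^\top X/\Lambda$, with $|g|/\Lambda\le D^{-1/4}$. Markov's inequality with $p=16$ and a union bound over unit intervals give (a).

By the equations for $X_j$ and $X_j^2$ and Burkholder's inequality, the averages in (b) have $L^p$ norm at most $C_pn^{-1/2}$. A union bound gives (b).

For (c), write $\int\phi X_k\,dt=\int\tilde\phi\,dB_k$ with $\tilde\phi(s)=\int_s^\infty\phi(t)e^{-(t-s)/2}dt$. Since $\|\tilde\phi\|_2\le2\|\phi\|_2$ and $\|\tilde\phi\|_\infty\le\|\phi\|_2$, this variable has variance at most $4\|\phi\|_2^2$ and $L^8$ norm at most $C\|\phi\|_2$. For row $j$, condition on $X_j$ and take $\phi=X_j1_{\mathcal I}/n$; for row $0$, take $\phi=1_{\mathcal I}/n$. The entries with $k\ne j$ are then independent. A fourth-moment bound shows that their squares sum to at most $5D\|\phi\|_2^2$, except with probability $O(D^{-2})$. Part (b) gives $\|\phi\|_2^2\le2/n$ and controls the entry $k=j$. ∎

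**Lemma A.2.** *For the Fisher information $I^*=\mathbb E[\eta\eta^\top/\lambda_\alpha]$, uniformly on $\mathcal S_D$,*

$$\sigma_j^{*2}=(1+o(1))\,\sigma_j^2\Big(1-\frac{\mu_j}{1/4+\sum_{k\ge1}\mu_k}\Big).$$

*Proof.* Since $\lambda_\alpha\ge1$ and $\operatorname{Var}\lambda_\alpha\le\Lambda/4$, Bernstein's inequality gives $\mathbb E(\Lambda/\lambda_\alpha-1)^2\le1/\Lambda+\Lambda^2e^{-c\Lambda}\to0$. By (4), $\|z^\top\eta\|_{L^4}\le C\|z^\top\eta\|_{L^2}$ for all $z$. Cauchy–Schwarz now gives $\Lambda I^*=(1+o(1))\mathbb E\eta\eta^\top$ as quadratic forms. The last matrix has entries $\mu_j\mu_k+\mu_j1_{j=k}/4$, and the Sherman–Morrison formula inverts it. ∎

## B Proofs

Throughout, $\zeta>0$ is fixed and small in terms of $\tau$. Constants $C$ may depend on $\tau$ but not on $\zeta$. Constants $c>0$ and those in $O(\cdot)$ may depend on both.

### B.1 Upper bounds

**Lemma B.1 (Contraction).** *Fix $\gamma>0$ and an interval in $[0,T]$ of length $\ell\ge\zeta T_*$. Let $\Phi$ be the solution map of $\dot z=-\gamma XX^\top z/D$ across it. Then w.h.p.*

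$$\|\Phi\|^2\le4\exp\Big(-\frac{(1-\zeta)\gamma}{1+(1+\zeta)\gamma}\cdot\frac\ell D\Big).$$

*Proof.* Start from a fixed unit vector, and put $\hat z=z/|z|$ and $y=\hat z^\top X$. Then

$$\frac d{dt}\ln|z|^2=-\frac{2\gamma y^2}D,\qquad dy=-\Big(\frac12+\frac{\gamma(|X|^2-y^2)}D\Big)y\,dt+\hat z^\top dB.$$

Let $f(y)=y^2$ for $|y|\le2$, and $f(y)=4|y|-4$ otherwise. The jumps of $y$ are at most $1$. Their contribution to the drift of $f(y)$ therefore equals $1$ when $|y|\le1$. It is always nonnegative by convexity, so it is at least $1-y^2$.

Since $0\le yf'(y)\le2y^2$, the drift of $f(y)$ is at least $1-2(1+(1+\zeta)\gamma)y^2$ on the event in Lemma A.1(a). On that event we also have $0\le f(y)\le4|X|=o(\ell)$.

The martingale part of $f(y)$ has jumps at most $4$ and variance rate at most $16$. By Bernstein's inequality, its increment exceeds $-\zeta\ell/2$ except with probability $e^{-c\ell}$. Consequently,

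$$2(1+(1+\zeta)\gamma)\int y^2dt\ge(1-\zeta)\ell.$$

Because $\ell\gg D$, this holds simultaneously for all starting points in a $\frac12$-net of the sphere of size $5^D$. The norm of $\Phi$ is at most twice its maximum over the net. ∎

*Proof of Theorem 3.3.* **Coverage.** The $h_j$ are predictable. Whenever $N^0$ has intensity $\lambda_\alpha$, the exponential of the left side of (3) is a nonnegative local martingale starting at $1$. Markov's inequality and a union bound give coverage. This is the argument of [1, Theorem 3.3], with $z^\top\eta/\lambda_\alpha=\ln(1\pm h_j)$.

**Weights.** The remaining statements hold w.h.p. under a star network. During step 3, each row $R_j$ follows the equation of Lemma B.1, and

$$\frac d{dt}|R_j|^2=-\frac{2D}\gamma w_j^2.$$

At the start of that step, $|R_j|^2\le11D/n$ by Lemma A.1(c). The phase with $\gamma=\zeta^2$ therefore adds at most $5.5\zeta^2/n$ to $\int w_j^2$. It also shrinks $|R_j|$ by a factor $D^{-c}$, so the last phase adds only $o(1/n)$. Put $r_j=\int_0^Tw_jdt-1_{j=0}$. Lemma A.1(b) and Cauchy–Schwarz give

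$$\int_0^Tw_j^2dt\le\frac{1+C\zeta}n,\qquad |r_j|\le C\sqrt\zeta,\qquad \sup_t|w_j|=O(D^{-1/2}).\tag{5}$$

In the last phase, the rate in Lemma B.1 is at least $1-3\zeta$. The phase has length $(1+5\zeta)T_*-1$ if $\tau>1$, and $(\tau-2\zeta)T_*-1$ if $\tau<1$. Hence $\varrho=\max_j|R_j(T)|$ satisfies

$$\varrho=O(D^{-(1+\zeta)/2})\quad(\tau>1),\qquad \varrho=O(D^{-(\tau-5\zeta)/2})\quad(\tau<1).\tag{6}$$

**Width.** Lemma A.1(a) gives $\kappa^2=(1+o(1))2Ln/\Lambda$. Thus $\kappa^2w_j^2\le D^{-1/3}$, and clipping is inactive. Given the inputs and $\kappa$, the process $N^0$ is Poisson after time $1$. By (5) and Bernstein's inequality, $\int h_j^2dN^0\le2L(1+C\zeta)$ for all $j$.

For $\alpha',\alpha''\in\mathcal C$, adding the two constraints (3) yields

$$\Big|\int w_j(\lambda_{\alpha'}-\lambda_{\alpha''})dt\Big|\le\frac{2L-\int\ln(1-h_j^2)dN^0}\kappa\le\omega:=2(1+C\zeta)\sqrt{\frac{2L\Lambda}n}.$$

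Let $(x_0,x)$ be the difference of their coefficients $(g_0,g)$ in (2). The last display says

$$|x_j+r_jx_0+R_j(T)x|\le\omega,\qquad j=0,\dots,D.\tag{7}$$

W.h.p. the true parameter satisfies (3) with $2L$ in place of $L$. So (7) holds with $2\omega$ when $\alpha''$ is the true parameter. Its row $0$, together with (2), gives $|x_0|/2\le2\omega+\varrho\sqrt{\Lambda+|x_0|}$, and hence $|x_0|\le\Lambda$.

Every point of $\mathcal C$ therefore has $g_0\le2\Lambda$, and any two points have $|x|\le\sqrt{2\Lambda}$. Applying (7) first to row $0$ and then to row $j$ gives

$$\frac{|\alpha'_j-\alpha''_j|}{\sigma_j}=\frac{|x_j|}{\sqrt\Lambda}\le(1+C\sqrt\zeta)\big(2\sqrt{2L/n}+2\varrho\big).$$

Since $\sqrt{L/n}\asymp D^{-1/2}$, the theorem follows from (6). ∎

*Proof of Proposition 1.* Take $n=T-1$. After step 2, run step 3 with $\gamma=\zeta^2$ repeatedly over the same interval $(1,T]$, carrying $R$ forward and adding the resulting weights. Each pass shrinks every row by $D^{-c}$, so a fixed number of passes gives $\varrho\le1/D$. The added weights have total $L^2$ norm at most $C\zeta/\sqrt n$, so (5) still holds.

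The weights depend only on the inputs. The coverage argument therefore applies conditionally on the inputs, and the width argument is unchanged. ∎

### B.2 Hiding a change in the diffusion limit

Put $d=D-1$ and $K=\ln d$. In the *Gaussian model*, $X(0)\sim\mathcal N(0,I_d)$ and $dX=-\frac12Xdt+dB$. The data are $(X(0),B,Y)$, where $Y$ is scalar. A process *has drift* $a$ if subtracting $\int a\,dt$ leaves a standard Brownian motion. Under the *open-loop law* $\mathbb G_\theta$, the pair $(B,Y)$ has drift $(0,\theta^\top X)$.

When $B$ is Brownian, the bound on $|X|^2$ in Lemma A.1(a) holds with the same proof. Moreover, for any given $t$, the matrix $G_t=\int_0^tXX^\top ds$ satisfies

$$\|G_t\|^{1/2}\le\sqrt t+3\sqrt d\quad\text{w.h.p.}\tag{8}$$

Indeed, each coordinate of $X$ has a covariance operator on $L^2[0,t]$ with trace $t$ and norm at most $4$. The Chevet–Gordon inequality gives $\mathbb E\|G_t\|^{1/2}\le\sqrt t+2\sqrt d$, and Gaussian concentration gives (8).

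The next standard fact lets us prescribe a posterior first and obtain the dynamics afterwards.

**Lemma B.2.** *Let $Z$ be an $(\mathcal H_t)$-Brownian motion on $[0,S]$, and let $H$ be bounded and predictable. Suppose $dm=H\,dZ$ and $\dot P=-HH^\top$, with $P_0$ deterministic and $P_S\succeq cI$. Given $\mathcal H_S$, draw $\theta\sim\mathcal N(m_S,P_S)$. Then $\theta\mid\mathcal H_t\sim\mathcal N(m_t,P_t)$. In the filtration $\mathcal H_t\vee\sigma(\theta)$, the process $Z$ has drift $H^\top P^{-1}(\theta-m)$.*

*Proof.* By Itô's formula, $\exp(\mathrm i\xi^\top m_t-\frac12\xi^\top P_t\xi)$ is a bounded martingale for each $\xi$. This proves the first claim. The conditional density satisfies $dp_t(x)=p_t(x)(x-m_t)^\top P_t^{-1}H\,dZ$. Jacod's theorem [16] says that $Z-\int d\langle Z,p(x)\rangle/p(x)$, evaluated at $x=\theta$, is a local martingale in the enlarged filtration. Lévy's characterization finishes the proof. ∎

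**Lemma B.3 (Two worlds).** *Put $v=d^{-1-\zeta}$. Let $S\le Kd$ and $\rho>0$ satisfy $\rho e^{S/d}\le d^{-2\zeta}$, and let $q\in[0,\rho]$. Suppose $X(0),m_0^0,m_0^1$ are $\mathcal H_0$-measurable and $u_0=m_0^1-m_0^0$ is independent of $X(0)$, with*

$$|u_0|^2\le\rho,\qquad \big||u_0|^2-q\big|\le d^{-2/3}.$$

*Then one can construct a filtration $(\mathcal H_t)$ and $\theta^0,\theta^1,B,Y^0,Y^1$ on $[0,S]$ such that:*

1. *Given $\mathcal H_0$, $\theta^0\sim\mathcal N(m_0^0,vI)$ and $\theta^1\sim\mathcal N(m_0^1,(v+q/d)I)$.*
2. *In $\mathcal H_t\vee\sigma(\theta^0)$, the pair $(B,Y^0)$ has drift $(0,X^\top\theta^0)$.*
3. *In $\mathcal H_t\vee\sigma(\theta^1)$, the pair $(B,Y^1)$ has drift $(b,X^\top\theta^1-y)$, where $\mathbb E\int|b|^2dt<\infty$ and $\mathbb E\int y^2dt\to0$.*
4. *$Y^0=Y^1$ on $[0,S]$ w.h.p.*

*Proof.* **Step 1: construction.** Take independent Brownian motions $B,U$ in $\mathbb R^d$ and $\nu,\nu'$ in $\mathbb R$, independent of $\mathcal H_0$. Start from $P_0^0=vI$ and $P_0^1=(v+q/d)I$. Write

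$$u=m^1-m^0,\qquad F=P^1-P^0,\qquad a^2=\frac{|FX|^2+|u|^2/|X|^2}{Kd},$$

with $a\ge0$, and solve

$$\begin{aligned}dm^0&=P^0X\,d\nu+P^1X\,d\nu'+(K+1)a\,dU,\\ dm^1&=P^1X\,d\nu+P^0X\,d\nu'+Ka\,dU-|X|^{-2}X\,u^\top dB,\\ dP^i&=-d\langle m^i\rangle.\end{aligned}$$

The $dB$ term keeps $u$ nearly orthogonal to $X$. The noises $\nu'$ and $U$ are not part of the data; they serve to match the predictive variances. Subtracting the equations gives

$$du=FX(d\nu-d\nu')-a\,dU-\frac{X\,u^\top dB}{|X|^2},\qquad \dot F=(2K+1)a^2I-\frac{|u|^2}{|X|^4}XX^\top.\tag{9}$$

Our choice of $a$ ensures that

$$\frac d{dt}\operatorname{tr}\langle u\rangle=\operatorname{tr}\dot F=\Big(1+\frac1K\Big)\frac{|u|^2}{|X|^2}+\Big(2+\frac1K\Big)|FX|^2.\tag{10}$$

Put $k_t=K\rho e^{t/d}$. Let $t_\dagger$ be the first time that one of the following fails, or $S$ if none does:

- (i) $\big||X|^2/d-1\big|<1/K$ and $\|G_t\|<2Kd$.
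- (ii) $|u_t|^2<k_t$.
- (iii) $\|F_t\|<K^2k_t/d$.
- (iv) $P_t^0\succ vI/2$ and $P_t^1\succ vI/2$.

The coefficients are locally Lipschitz and bounded in this region, so the solution exists until $t_\dagger$. Freeze $m^i$ and $P^i$ at that time, and draw $\theta^i$ as in Lemma B.2. Set $dY^i=d\nu+X^\top m^0dt$ before $t_\dagger$, and $dY^i=d\nu+X^\top\theta^idt$ afterwards.

Lemma B.2 gives claims 1 and 2. It also gives the drifts in claim 3, with

$$y=X^\top u,\qquad b=-|X|^{-2}\,u\,X^\top(P^1)^{-1}(\theta^1-m^1)$$

before $t_\dagger$, and zero afterwards. Conditions (i), (ii) and (iv) imply $\mathbb E\int|b|^2dt<\infty$.

**Step 2: $t_\dagger=S$ w.h.p.** Condition (i) holds throughout w.h.p., by Lemma A.1(a) and (8). For large $d$ and $t<t_\dagger$, we have

$$|FX|^2\le\frac{2K^4k_t^2}d\le\frac{k_t}{K^3d},\qquad \int_0^ta^2ds\le\frac{2k_t}{Kd},\qquad \Big\|\int_0^t\frac{|u|^2}{|X|^4}XX^\top ds\Big\|\le\frac{4Kk_t}d.\tag{11}$$

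By (9) and (11), $\|F_t\|=O(Kk_t/d)$. So (iii) cannot cause the stop.

For (iv), let $P$ be either covariance and let $z$ be a unit vector. Write $P_{\mathcal I}\succeq0$ for the decrease of $P$ across an interval $\mathcal I$. For disjoint intervals,

$$\sum_{\mathcal I}|P_{\mathcal I}z|^2\le\|P_0\|\sum_{\mathcal I}z^\top P_{\mathcal I}z\le\|P_0\|^2\le4v^2.$$

As in the Rademacher–Menshov inequality, split $[0,\lfloor t\rfloor]$ into dyadic intervals, at most one of each length. This writes $P_t$ as $P_0$, minus $O(K)$ terms $P_{\mathcal I}$, minus $P_{[\lfloor t\rfloor,t]}$.

Substitute this expansion into $X^\top P_tz$. The term $P_0$ and each dyadic level have squared $L^2[0,t_\dagger]$ norm at most $4v^2\|G_{t_\dagger}\|$. The last term has squared norm at most $4v^2\cdot2d$. Minkowski's inequality gives

$$\int_0^{t_\dagger}PXX^\top P\,dt\preceq O(K^3dv^2)\,I.$$

With (11), this yields $\|P_0^i-P_t^i\|=O(K^3dv^2+Kk_t/d)=o(v)$. So (iv) cannot cause the stop either.

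For (ii), put $Q_t=e^{-t/d}|u_t|^2$. By (10) and (11), its drift is at most $3Q_t/(Kd)+3\rho/(K^2d)$. Gronwall's inequality over $S\le Kd$ gives $\mathbb EQ_{t_\dagger}=O(\rho)$. Failure of (ii) means $Q_{t_\dagger}=K\rho$, which has probability $O(1/K)$. This proves claim 4.

**Step 3: the predictions agree.** Define

$$\Delta=X^\top FX,\qquad \Gamma=|u|^2-\operatorname{tr}F,\qquad \chi=X^\top Fu.$$

Before $t_\dagger$, Itô's formula with (9) and (10) gives

$$\begin{aligned}dy&=-(\tfrac12+|X|^{-2})y\,dt+\Delta(d\nu-d\nu')-aX^\top dU,\\ d\Delta&=\big(-\Delta-\Gamma+(2K+1)a^2|X|^2\big)dt+2X^\top F\,dB,\\ d\Gamma&=2\chi(d\nu-d\nu')-2a\,u^\top dU-2y|X|^{-2}u^\top dB,\\ d\chi&=-(\tfrac12+|X|^{-2})\chi\,dt+\big((2K+1)a^2-|u|^2|X|^{-2}\big)y\,dt+u^\top F\,dB+X^\top F\,du.\end{aligned}$$

For a scalar process $x$, write $\mathcal E_x=\mathbb E\int_0^{t_\dagger}x^2dt$. Suppose $dx=(-r_tx+f)dt+dM$, where $r_t\ge\frac12$ and $M$ is a continuous martingale. Itô's formula for $x^2$ then gives

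$$\mathcal E_x\le2\mathbb Ex_0^2+4\mathcal E_f+2\mathbb E\langle M\rangle_{t_\dagger}.\tag{12}$$

Put $\bar\rho=d^{-2\zeta}$, and let $\lesssim$ hide constants and fixed powers of $K$. Before $t_\dagger$,

$$|X|^2\asymp d,\qquad |u|^2\lesssim\bar\rho,\qquad \|F\|\lesssim\bar\rho/d,\qquad a^2\lesssim\bar\rho/d^2,\qquad \tfrac d{dt}\operatorname{tr}\langle u\rangle\lesssim\bar\rho/d.$$

The initial values satisfy $\mathbb Ey_0^2\le\rho$, $\Delta_0=q|X(0)|^2/d$, $|\Gamma_0|\le d^{-2/3}$ and $\chi_0=qy_0/d$. Apply (12) to $y$, $\Delta$ and $\chi$, and apply the Itô isometry to $\Gamma$. We obtain

$$\begin{aligned}\mathcal E_y&\lesssim\bar\rho+\mathcal E_\Delta,&\mathcal E_\Gamma&\lesssim d\,\big(d^{-4/3}+\mathcal E_\chi+\bar\rho/d+\mathcal E_y/d^2\big),\\ \mathcal E_\Delta&\lesssim\bar\rho+\mathcal E_\Gamma,&\mathcal E_\chi&\lesssim\bar\rho/d+\mathcal E_y/d^2.\end{aligned}$$

Hence $\mathcal E_y\lesssim\bar\rho+d^{-1/3}+\mathcal E_y/d$. Since $\mathcal E_y$ is finite, it tends to zero. This completes claim 3. ∎

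### B.3 From the diffusion limit to Hawkes networks

Choose $d_1\le d$, and write $|\theta|_*=\max_{j\le d_1}|\theta_j|$. Put $p_j=1/(4d_1)$ for $j\le d_1$, and $p_j=1/(4d)$ for $d_1<j\le d$. Let $\Theta=\prod_{j\le d}[0,\sqrt{p_j}/2]$, with center $\theta^\circ$. For large $\Lambda$ and $\theta\in\Theta$, define

$$\mu_0=\frac\Lambda4,\qquad \mu_j=p_j\Lambda,\qquad \alpha_j(\theta)=\frac{2\theta_j}{\sqrt{p_j}}\qquad(1\le j\le d),$$

$$\mu_D=\Lambda^2,\qquad \alpha_D(\theta)=\Lambda^{-2}\Big(\Lambda-\mu_0-\sum_{j\le d}\alpha_j\mu_j\Big)\in[0,1/\Lambda].$$

The last input holds the mean rate of node $0$ at $\Lambda$. For large $\Lambda$ these networks belong to $\mathcal S_D$. They satisfy $\theta_j=\alpha_j/\sigma_j$ for $j\le d$, and

$$\lambda_{\alpha(\theta)}=\Lambda+\sqrt\Lambda\Big(\sum_{j\le d}\theta_jX_j+O(\Lambda^{-1/2})X_D\Big).\tag{13}$$

Call a confidence set *$\omega$-short* if its width in each coordinate $j\le d_1$ is at most $\omega\sigma_j$.

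**Lemma B.4 (Transfer).** *Fix $d$ and $T$. Consider a coupling of two Gaussian worlds with parameters $\theta^i\sim\pi^i$, each independent of $X(0)$. Suppose world $0$ is open-loop, and world $1$ has drift $(b,X^\top\theta^1-y)$ with $\mathbb E\int|b|^2<\infty$ and $\mathbb E\int y^2\le\iota^2$. Suppose that, with probability at least $1-\iota$, the data agree, both parameters lie in $\Theta$, and $|\theta^1-\theta^0|_*>\omega$. Then, for all large $\Lambda$, every decoupled set satisfies*

$$\int_\Theta\mathbb P_{\mu,\alpha(\theta)}(\mathcal C\text{ is }\omega\text{-short})\,\pi^0(d\theta)\le2\varepsilon+3\iota.$$

*Proof.* **Simplifying the feedback.** Project $b$ and $y$ onto the filtration generated by $\theta^1$ and the data. The projections are the drifts in that filtration, and their $L^2$ norms are no larger.

Approximate $b$ by a bounded step process $b'$ with $\mathbb E\int|b-b'|^2\le\iota^2$. We may take each step to be a continuous function of $\theta^1$, $X(0)$ and finitely many earlier values of $(B,Y)$. Let $\mathbb G'_\theta$ be the law with drift $(b',\theta^\top X)$.

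Subtracting this drift is a bijection of path space. A Brownian motion with added drift $f$ has relative entropy at most $\frac12\mathbb E\int|f|^2$ with respect to Wiener measure [17]. By Pinsker's inequality, world $1$ is therefore within total variation $\iota$ of $\pi^1(d\theta)\mathbb G'_\theta$. We replace it by that law. The coupling now succeeds with probability at least $1-2\iota$.

**A decision problem.** A rule either abstains or reports a point $\vartheta$. Define its gain as

$$\Pr\nolimits_0(\theta\in\Theta,\ \text{reports},\ |\vartheta-\theta|_*\le\omega/2)-\Pr\nolimits_1(\theta\in\Theta,\ \text{reports},\ |\vartheta-\theta|_*>\omega/2).$$

When the coupling succeeds, the first event implies the second. So every rule has gain at most $2\iota$ in the Gaussian worlds.

For point processes, let world $0$ be $\mathbb P_{\mu,\alpha(\theta)}$. In world $1$, give each input $j\le d$ the intensity $\mu_j+\sqrt{\mu_j}\,b'_j$, evaluated with $Y_t=(N^0(0,t]-\Lambda t)/\sqrt\Lambda$. Leave the intensities of nodes $0$ and $D$ as in world $0$. Since $b'$ is bounded, the input intensities are $(1+o(1))\mu_j$ as $\Lambda\to\infty$.

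A decoupled set has coverage $1-\varepsilon$ in both worlds. Consider the rule that reports the center of its bounding box, in the coordinates $\theta$, whenever it is nonempty and $\omega$-short. Its gain is at least the integral in the lemma minus $2\varepsilon$. It remains to show that the maximal gain converges to its Gaussian value.

**Convergence.** Use the reference law under which all nodes are independent Poisson processes and node $0$ has rate $\Lambda$. By (13) and a Taylor expansion of the point-process likelihood, the densities $\mathcal L^i_\Lambda(\theta)$ of the two worlds satisfy

$$\ln\mathcal L^i_\Lambda(\theta)=\theta^\top\!\int X\,dY-\tfrac12\theta^\top G_T\theta+1_{i=1}\Big(\int b'^\top dB-\tfrac12\int|b'|^2dt\Big)+o_P(1).$$

Here $X$ and $B$ denote the first $d$ coordinates. The main term is a continuous function of a finite-dimensional statistic: $X(0)$, finitely many values of $(B,Y)$, $\int X\,dY$ and $G_T$.

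This statistic converges in law to its Brownian counterpart. Indeed, the functional central limit theorem applies, and stochastic integrals converge jointly with their integrands when the integrators are converging martingales with uniformly bounded jumps [18]. The limiting expression is the log-density $\ln\mathcal L^i(\theta)$ of Gaussian world $i$.

Couple the statistics so that they converge almost surely. All the densities have mean one, so Scheffé's lemma and dominated convergence give

$$\mathbb E\int_\Theta|\mathcal L^i_\Lambda-\mathcal L^i|\,d\pi^i\to0.$$

The maximal gain is

$$\mathbb E\sup_\vartheta\Big[\int_\Theta1_{|\vartheta-\theta|_*\le\omega/2}\,\mathcal L^0d\pi^0-\int_\Theta1_{|\vartheta-\theta|_*>\omega/2}\,\mathcal L^1d\pi^1\Big]_+.$$

It changes by at most the sum of these two $L^1$ errors. It is therefore at most $3\iota$ for large $\Lambda$. ∎

### B.4 Proof of Theorem 3.2

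It suffices to construct the coupling of Lemma B.4 with $\iota\to0$ and a suitable $\omega$. Since $\pi^0(\Theta)\ge1-\iota$, some $\theta\in\Theta$ then makes $\mathcal C$ short with probability at most $2\varepsilon+o(1)$.

**Case $\tau<1$.** Take $d_1=1$ and $2\zeta<1-\tau$. Apply Lemma B.3 with

$$S=T,\qquad q=\rho=d^{-\tau-3\zeta},\qquad m^0_0=\theta^\circ,\qquad m^1_0=\theta^\circ+\sqrt\rho\,e_1.$$

Its hypotheses hold because $e^{T/d}=(1+o(1))d^\tau$. The first side of $\Theta$ has length $1/4$, and the other sides have length $1/(4\sqrt d)\gg\sqrt{vK}$. So both parameters lie in $\Theta$ w.h.p.

Since $v=o(\rho)$, their first coordinates differ by more than $\omega=\sqrt\rho/2$ w.h.p. The denominator of $\mathsf W$ is of order $\sigma_1D^{-1/2}$. This gives the bound $cD^{(1-\tau-3\zeta)/2}$ in coordinate $1$.

**Case $\tau>1$.** Take

$$d_1=\lceil d^{1-\zeta}\rceil,\qquad S=(1-3\zeta)Kd,\qquad T_1=T-S,\qquad \bar T=(1+\zeta)T_1,\qquad \rho=K/d.$$

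Let $\pi^0=\pi^1=\mathcal N(\theta^\circ,V)$, where $V$ is diagonal with entries $1/d$ for $j\le d_1$ and $2v$ otherwise. This prior gives $\Theta$ probability $1-o(1)$.

Draw an auxiliary $\theta$ from the prior and run $\mathbb G_\theta$ until $T_1$. By (8), $G_{T_1}\preceq\bar TI$ w.h.p. If this fails, set $\theta^0=\theta^1=\theta$ and continue open-loop.

Otherwise, generate one more observation, $(\bar TI-G_{T_1})^{1/2}\theta$ plus standard Gaussian noise. Given this observation and the data so far, the posterior is $\mathcal N(\hat\theta,\Sigma)$, where $\Sigma=(V^{-1}+\bar TI)^{-1}$. This matrix is diagonal and deterministic, and $\Sigma\succeq vI$ because $v\bar T\to0$. We now discard $\theta$.

Draw $\xi\sim\mathcal N(0,\Sigma-vI)$ independently, and let $J$ maximize $|\xi_j|$ over $j\le d_1$. Obtain $\xi'$ by reversing the sign of $\xi_J$ if $4\xi_J^2\le\rho$, and put $\xi'=\xi$ otherwise. The decision to reverse depends only on absolute values, so $\xi'$ has the same law as $\xi$.

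Apply Lemma B.3 on $[T_1,T]$ with

$$q=0,\qquad m^0_0=\hat\theta+\xi,\qquad m^1_0=\hat\theta+\xi'.$$

Its hypotheses hold because $u_0$ depends only on $\xi$, $|u_0|^2\le K/d$, and $\rho e^{S/d}=Kd^{-3\zeta}$.

By claim 1 of that lemma, each $\theta^i$ has law $\mathcal N(\hat\theta,\Sigma)$ given the early data and the extra observation. Each $\theta^i$ therefore has the correct prior and the correct open-loop joint law with the data on $[0,T_1]$. Claims 2 and 3 give the required drifts on $[T_1,T]$, and claim 4 makes the data agree w.h.p.

The first $d_1$ coordinates of $\xi$ are independent with variance $(1+o(1))/\bar T$. Hence the sign is reversed w.h.p. Each $\theta^i_J$ differs from its initial mean by $O_P(\sqrt v)$, which is negligible. It follows that

$$|\theta^1_J-\theta^0_J|=(2+o_P(1))\sqrt{\frac{2(1-\zeta)\ln d}{(1+\zeta)T_1}},\qquad T_1=(\tau-1+3\zeta+o(1))T_*.$$

We may thus take $\omega=2(1-C\zeta)\sqrt{2\ln D/(T-T_*)}$. Choosing $\zeta$ small in terms of $\delta$ proves both cases. The statement about nearly constant input intensities follows from the construction in Lemma B.4. ∎
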